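# Stratified Necessary Conditions with State Constraints: Interior Normals and Nondegenerate Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bettiol, Boccia and Vinter extended Clarke's stratified necessary conditions for differential inclusions to problems with pathwise state constraints. We strengthen their theorem in two ways. First, the pseudo-Lipschitz and tempered growth hypotheses are needed only at states satisfying the constraint, and the Euler–Lagrange inclusion holds with a smaller cone, built from normals at interior states. Second, we treat a fixed initial state on the constraint boundary, where the theorem is typically vacuous. Under an inward pointing condition in integral form, and assuming that zero is not a hybrid subgradient of the constraint function, we obtain nondegenerate multipliers for nonsmooth constraints and merely measurable time dependence. The measure multiplier may have infinite mass near the initial time $S$, but the costate is $O((t-S)^{-\theta})$ for some $\theta<1$. For time-independent subsmooth constraints and minimizers that are Lipschitz near $S$, the classical inward pointing condition suffices, and a Dini condition at the single instant $S$ makes the measure finite. An example shows that the growth estimate and the Dini condition are sharp.

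**Keywords:** Necessary Conditions, Differential Inclusions, State Constraints, Degeneracy.

## 1 Introduction

We study the optimal control problem

$$(P)\quad\begin{cases}\text{Minimize }\ell(x(S),x(T))\text{ over }x(\cdot)\in W^{1,1}([S,T];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ (x(S),x(T))\in E,\\ h(t,x(t))\le 0\ \text{ for all }t\in[S,T].\end{cases}$$

The values of $F$ may be unbounded and nonconvex. An arc meeting all the constraints is a *feasible $F$-trajectory*.

In Clarke's stratified theory [8, 9], a trajectory $\bar x$ is compared only with trajectories whose velocities lie in a prescribed set $R(t)$. Under a pseudo-Lipschitz hypothesis and a 'tempered growth' hypothesis, one obtains the Euler–Lagrange inclusion, the transversality condition, and the Weierstrass condition on $R(t)$. Bettiol, Boccia and Vinter [3, Thm. 2.1] proved this for $(P)$. Ioffe [11, 12] later showed that an integrable pseudo-Lipschitz constant is needed only on a ball about the optimal velocity, and that the Weierstrass condition extends to all velocities near which $F(t,\cdot)$ is pseudo-Lipschitz; see also [6].

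These results have two shortcomings.

First, both hypotheses and conclusions involve $F$ on a full tube about $\bar x$. The tube contains forbidden states, and the values of $F$ there have no bearing on $(P)$.

Second, suppose the initial state is fixed and $m\in\partial_x^>h(S,\bar x(S))$. Then a zero cost multiplier, a unit mass at $S$ and the constant arc $p\equiv-m$ satisfy all the conditions, whatever the feasible trajectory.

This degeneracy has been much studied. One line of work removes it by an inward pointing condition together with regularity in time. Arutyunov and Aseev [1] assume Lipschitz continuity and Palladino and Vinter [14] bounded variation; for nonconvex inclusions see [7]. For measurable data one can instead require velocities that point further inward than the optimal one [5, 10, 13]. One can also use linear estimates of the distance to the feasible trajectories [15], but such estimates can fail at corners of the constraint set [4].

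Theorem 2.1 below removes the first shortcoming. It has weaker hypotheses and a stronger conclusion than [3, Thm. 2.1], and it retains Ioffe's form of the Weierstrass condition.

Theorem 2.3 and Corollary 2.4 address the second, for a fixed initial state and under inward pointing conditions. At a corner, with measurable data, the classical inward pointing condition does not guarantee any nondegenerate multiplier set with a finite measure (Example 3). For subsmooth constraints we show that it does guarantee one with a locally finite measure, and we estimate its growth.

As for methods, we replace the lifting technique of [3, 8] by a penalty based on $d_{F(t,x)}(v)$, in the spirit of Ioffe [11]. As in [3, 8], an extra term discourages velocities near the edge of the radius. The minimizer is pushed into the interior of the constraint set before Ekeland's principle is applied. For nondegeneracy we borrow from [10] the idea of a short interval on which all allowed variations are automatically feasible, and we use a variant of the integral constraint qualification of [13]. We then pass to the limit in truncated problems, a device applied to mixed constraints in [2]. The limit is controlled by a scale-invariant estimate for the measure (Lemma 4.6).

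*Notation.* $\mathbb B$ and $\bar{\mathbb B}$ are the open and closed unit balls, $d_A$ is the distance to $A$, and $a^+=\max\{a,0\}$. We set $\|x\|_{W^{1,1}}=|x(S)|+\int|\dot x|$. Scalar measures are nonnegative Borel measures, and $\|\mu\|$ is the total mass. $\mathcal L\times\mathcal B$ is the Lebesgue–Borel product $\sigma$-algebra. $N_A$ and $\partial$ denote the limiting normal cone and subdifferential, whose standard calculus [16, 17] is used freely. The hybrid subdifferential is

$$\partial_x^>h(t,x):=\operatorname{co}\{\lim\nabla_xh(t_i,x_i):\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

The convex hull is present in [17] but is not printed in [3]. It must be understood there too; see the end of Section 3.

## 2 Stratified Necessary Conditions and Their Nondegenerate Form

Fix a feasible $F$-trajectory $\bar x$. A *radius multifunction* is here any $R:[S,T]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ with $\mathcal L\times\mathcal B$-measurable graph.

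**Definition.** $\bar x$ is a *$W^{1,1}$ local minimizer w.r.t. $R$* if it minimizes the cost among the feasible $F$-trajectories $x$ in some $W^{1,1}$ neighborhood of $\bar x$ that satisfy $\dot x(t)\in R(t,x(t))$ a.e.

For some $\epsilon>0$ put

$$X(t):=\{x\in\bar x(t)+\epsilon\bar{\mathbb B}:h(t,x)\le0\},\qquad M(t):=\partial_x^>h(t,\bar x(t)).$$

Our hypotheses are as follows.

**(G1)** $E$ is closed, and $\ell$ is Lipschitz with constant $k_\ell$ near $(\bar x(S),\bar x(T))$.

**(G2)** On the tube $|x-\bar x(t)|\le\epsilon$, $h$ is upper semicontinuous, and Lipschitz in $x$ with constant $k_h\ge1$.

**(G3)** The multifunction equal to $F(t,x)$ for $x\in X(t)$, and empty elsewhere, is $\mathcal L\times\mathcal B$-measurable and has closed graph for each $t$.

**(G4)** There are measurable functions $k(t)\ge0$, $r(t)\ge0$, $\rho(t)>0$ and an $\mathcal L\times\mathcal B$-measurable map $g(t,x)$ with the following properties for a.e. $t$. The map $g(t,\cdot)$ is $k(t)$-Lipschitz on $X(t)$, and $g(t,\bar x(t))=\dot{\bar x}(t)$. With $Q(t,x):=g(t,x)+(r(t)+\rho(t))\mathbb B$,

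$$F(t,x)\cap Q(t,x)\subset F(t,x')+k(t)|x-x'|\bar{\mathbb B}\quad\text{for all }x,x'\in X(t).$$

**(G5)** $k(1+r/\rho)\in L^1$ and, for a.e. $t$ and all $x\in X(t)$,

$$Q(t,x)\subset R(t,x),\qquad F(t,x)\cap(g(t,x)+r(t)\bar{\mathbb B})\ne\emptyset .$$

The set $\Omega(t)$ of *regular velocities* consists of those $v\in F(t,\bar x(t))$ for which there are $a,a'>0$ such that

$$v+a\mathbb B\subset R(t,x),\qquad F(t,x)\cap(v+a\mathbb B)\subset F(t,x')+a'|x-x'|\bar{\mathbb B}$$

for all $x,x'\in X(t)\cap(\bar x(t)+a\mathbb B)$. It contains $\dot{\bar x}(t)$ for a.e. $t$.

The *interior normal cone* $N^<(t)$ consists of $0$ and all limits of sequences

$$\zeta_i\in N_{\operatorname{Gr}F(t,\cdot)}(x_i,v_i),\qquad (x_i,v_i)\to(\bar x(t),\dot{\bar x}(t)),\qquad x_i\in\operatorname{int}X(t).$$

**Theorem 2.1 (Stratified conditions with interior normals).** *Let $\bar x$ be a $W^{1,1}$ local minimizer for $(P)$ w.r.t. $R$, and assume (G1)–(G5). Then there are $\lambda\ge0$, $p\in W^{1,1}$, a finite measure $\mu$ on $[S,T]$ and a Borel function $m$ such that, with $q(t):=p(t)+\int_{[S,t]}m\,d\mu$,*

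(i) $\lambda+\|p\|_{L^\infty}+\|\mu\|=1$;

(ii) $\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in N^<(t)\}$ *a.e.;*

(iii) $(p(S),-q(T))\in\lambda\partial\ell(\bar x(S),\bar x(T))+N_E(\bar x(S),\bar x(T))$;

(iv) $q(t)\cdot\dot{\bar x}(t)\ge q(t)\cdot v$ *for all $v\in\Omega(t)$, a.e.;*

(v) $m(t)\in M(t)$ *$\mu$-a.e. In particular, $\mu$ is supported in $\{t:h(t,\bar x(t))=0\}$.*

The hypotheses of [3] give (G1)–(G5) with $g=\dot{\bar x}$ and $\rho=(\gamma^{-1}-1)r$, where $\gamma$ and $r$ come from their (H5). In that case

$$\Omega(t)=F(t,\bar x(t))\cap R(t),\qquad N^<(t)\subset N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t)).$$

So Theorem 2.1 contains [3, Thm. 2.1]. Example 1 shows that it is strictly stronger even for globally Lipschitz data.

Tempered growth is also relaxed: the center $g$ may move with $x$, and $r/\rho$ may be unbounded. If $g$ is a selection of $F$ we can take $r=0$, and then $\rho$ may be an arbitrarily small positive measurable function.

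Since nothing is assumed outside $X(t)$, we can even allow the Lipschitz constants of $F$ to blow up at the boundary.

**Corollary 2.2.** *Suppose $h$ and $\nabla_xh$ are continuous, and let $\vartheta\in[0,1)$. In (G3)–(G5) and in the definitions of $\Omega$ and $N^<$, replace $X(t)$ by*

$$\{x\in X(t):h(t,x)\le\vartheta h(t,\bar x(t))\}.$$

*Then Theorem 2.1 remains true, with (v) read as: $m(t)=\nabla_xh(t,\bar x(t))$, and $\mu$ is supported in $\{t:h(t,\bar x(t))=0\}$.*

We turn to degeneracy, in the following setting.

**(G6)** $E=\{x_0\}\times E_1$, $\ell(x,y)=\ell_1(y)$, and $0\notin M(t)$ for all $t\in[S,T]$.

We say that the inward pointing condition **(IP)** holds on an interval $I$ if there are $b,c>0$ and a measurable $v$ such that $v(t)\in\operatorname{co}\Omega(t)$ and $|v(t)-\dot{\bar x}(t)|\le b$ a.e. on $I$, and

$$m\cdot\int_s^\tau(v(t)-\dot{\bar x}(t))\,dt\le-c(\tau-s)\quad\text{for all }s\le\tau\text{ in }I\text{ and }m\in M(\tau).\tag{2.1}$$

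Only subgradients at the right endpoint $\tau$ are tested. This is why (IP) can be verified without knowing the direction of $\dot{\bar x}$, as in Corollary 2.4.

**Theorem 2.3 (Nondegenerate stratified conditions).** *Let $\bar x$ be a $W^{1,1}$ local minimizer w.r.t. $R$, and assume (G1)–(G6). Suppose (IP) holds on $[S,\sigma]$ for some $\sigma>S$, with $v(t)\in\Omega(t)$ at almost every $t$ for which $M(t)\neq\emptyset$.*

*Then there are $\lambda\ge0$, a locally absolutely continuous $p$ on $(S,T]$, a measure $\mu$ on $(S,T]$ that is finite on compact subsets, and a Borel function $m$ such that, with $q(t):=p(t)-\int_{(t,T]}m\,d\mu$, conditions (ii), (iv) and (v) hold, and*

(i)′ $\lambda+|q(T)|+\int_S^T|q|\,dt=1$;

(iii)′ $-q(T)\in\lambda\partial\ell_1(\bar x(T))+N_{E_1}(\bar x(T))$;

(vi) $|q(t)|+\mu((t,T])\le C(t-S)^{-\theta}$ *on $(S,T]$, for some $C$ and some $\theta\in(0,1)$.*

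*If moreover $E_1=\mathbb R^n$ and, for each $\tau\in(S,T]$, (IP) holds on some $[s,\tau]$ with $s<\tau$, then $\lambda>0$.*

The degenerate multipliers of the introduction have $\lambda=0$ and $q\equiv0$, so (i)′ excludes them.

Call a time-independent $h$ *subsmooth* at $x_0$ if, for each $\eta>0$, there is a neighborhood of $x_0$ on which

$$h(y)\ge h(x)+\nabla h(x)\cdot(y-x)-\eta|y-x|$$

whenever $\nabla h(x)$ exists. Convex functions and maxima of finitely many $C^1$ functions are subsmooth.

**Corollary 2.4.** *Let $\bar x$ be a $W^{1,1}$ local minimizer w.r.t. $R$ that is Lipschitz near $S$. Assume (G1)–(G6), with $h$ independent of $t$ and subsmooth at $x_0$. Suppose there are $c>0$ and a bounded measurable $v$ such that, for a.e. $t$ near $S$,*

$$v(t)\in\Omega(t)\quad\text{and}\quad m\cdot v(t)\le-3c\ \text{ for all }m\in M(S).\tag{2.2}$$

*Then Theorem 2.3 applies. There are $\sigma>S$ and $C$ such that its multipliers satisfy*

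$$|q(t)|+\mu((t,T])\le C\exp\Big(C\int_t^\sigma\frac{\omega(s)}{s-S}\,ds\Big),\qquad S<t\le\sigma,\tag{2.3}$$

*for every measurable $\omega$ with $\omega(t)\ge d_{\operatorname{co}\Omega(t)}\big(\frac{\bar x(t)-x_0}{t-S}\big)$ a.e.*

*In particular, suppose that for $S<s\le t$ near $S$*

$$\Omega(s)\subset\operatorname{co}\Omega(t)+\big(\omega_0(t)+V(t)-V(s)\big)\bar{\mathbb B},\tag{2.4}$$

*where $V$ is bounded and nondecreasing, $\omega_0\ge0$, and $\omega_0(t)/(t-S)$ is integrable. Then $\mu$ is finite, and Theorem 2.1 holds with $\mu(\{S\})=0$ and $(\lambda,q)\ne0$.*

Condition (2.4) covers both bounded variation in time and Dini continuity at the one instant $S$. These two results do not subsume every earlier nondegeneracy theorem. Some of those allow other endpoint constraints, or give a finite measure under different qualifications.

## 3 Examples and Discussion

**Example 1 (the interior cone gives more information).** On $[0,1]$, minimize $x_2(1)$ subject to

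$$\dot x\in[-1,1]\times\{-|x_1|\},\qquad x_2(0)=0,\qquad x_1(t)\le0 .$$

The arc $\bar x\equiv0$ is not a local minimizer. It nevertheless satisfies the conditions of [3] with $\lambda=1$, $p\equiv(0,-1)$ and $\mu=0$, since the Euler–Lagrange inclusion there reads $\dot p\in[-1,1]\times\{0\}$.

In Theorem 2.1, (ii) gives $\dot p=(-q_2,0)$, and (iii) gives $p_1(0)=0$ and $q(1)=(0,-\lambda)$. Hence $0=q_1(1)=\lambda+\|\mu\|$, and all the multipliers vanish. So Theorem 2.1 rejects $\bar x$.

**Example 2 (a singularity on the boundary).** Let $h(x)=-x_1$, and let $F(x)=[-1,1]\times\{\sqrt{x_1}\}$ for $x_1\ge0$. If $\bar x$ touches the boundary, hypotheses (H4) and (H5) of [3] cannot both hold, whatever the radius and however $F$ is extended.

Corollary 2.2 applies whenever $\bar x_1^{-1/2}$ is integrable. Take $R\equiv\mathbb R^2$, $\vartheta=\frac12$, $g=(\dot{\bar x}_1,\sqrt{x_1})$, $r=0$, $\rho=1$ and $k=(2\bar x_1)^{-1/2}$. This includes arcs with finitely many contacts, each having nonzero one-sided slopes.

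**Example 3 (sharpness of Theorem 2.3 and Corollary 2.4).** We adapt the zigzag geometry of [4]. Let $t_j=2^{-j}$ for $j\ge0$, and take numbers $\gamma_j\le1$ with $\inf\gamma_j>\frac12$. For even $j$ and $t\in(t_{j+1},t_j]$ set

$$F(t)=\{(2,-1)+s(1,-\gamma_j):-4\le s\le1\},\qquad \nu_j=(\gamma_j,1).$$

For odd $j$, interchange the two coordinates in both formulas. Then $\nu_j\cdot v=2\gamma_j-1$ for all $v\in F(t)$. The problem is

$$\text{Minimize }-\nu_0\cdot x(1)\quad\text{subject to}\quad\dot x\in F(t),\quad x(0)=0,\quad\max\{-x_1,-x_2\}\le0 .$$

Hypotheses (G1)–(G6) hold with $R\equiv\mathbb R^2$, and $h$ is convex. Condition (2.2) holds with $v(t)=\frac{2\gamma_j-1}{1+\gamma_j}(1,1)$.

Let $\bar x$ have velocity $(2,-1)$ on the even intervals and $(-1,2)$ on the odd ones. Then $\bar x(t_j)$ equals $(t_j,0)$ for even $j$ and $(0,t_j)$ for odd $j$. There are no other contacts in $(0,1]$.

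We determine all multipliers satisfying (ii), (iii)′, (iv) and (v). The function $q$ is constant on $[t_{j+1},t_j)$. Since $\dot{\bar x}$ lies in the relative interior of $F(t)$, (iv) gives $q=a_j\nu_j$ there. At each $t_j$ only the component of $q$ belonging to the active constraint can jump. Together with $q(1)=\lambda\nu_0$, this yields

$$a_0=\lambda,\qquad a_j=\frac{\lambda}{\gamma_1\cdots\gamma_j}.\tag{3.1}$$

Conversely, (3.1) defines multipliers, with $\mu(\{t_{j+1}\})=a_{j+1}-\gamma_ja_j\ge0$.

To see that $\bar x$ is a global minimizer, take $\lambda=1$. Since $a_jt_j\to0$ geometrically, every feasible $x$ satisfies

$$\nu_0\cdot x(1)=\sum_ja_j\nu_j\cdot(x(t_j)-x(t_{j+1}))+\sum_j(a_j\nu_j-a_{j+1}\nu_{j+1})\cdot x(t_{j+1}).$$

The first sum does not depend on $x$. The terms of the second are nonpositive, and they vanish for $\bar x$.

Two conclusions follow from (3.1).

(a) If $\gamma_j\equiv2^{-\theta}$ with $0<\theta<1$, then every nondegenerate costate is of exact order $t^{-\theta}$. So every exponent in (vi) occurs.

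(b) Let $\omega_0:(0,1]\to[0,1]$ be any nondecreasing function with $\int_0^1\omega_0(t)\,dt/t=\infty$. Put $\gamma_j=1-\omega_0(t_{j+1})/8$. Then $F(t)$ is within Hausdorff distance $\omega_0(t)/2$ of the segment joining $(-2,3)$ to $(3,-2)$, so the inclusion (2.4) holds with $V=0$. But $\prod\gamma_j=0$. Hence every multiplier set with finite $\mu$ has $\lambda=0$ and $q\equiv0$ on $(0,1]$. No weaker modulus can therefore replace the Dini condition.

Finally we justify the convex hull in $\partial_x^>h$. On $[0,1]$ take $F\equiv\{0\}\subset\mathbb R^2$, free endpoints, and cost $-x_1(1)-x_2(1)$. Let $h(1,x)=\max\{x_1,x_2\}$, and $h=-1$ for $t<1$. At the minimizer $0$, the conditions force $p\equiv0$ and $\mu(\{1\})m(1)=\lambda(1,1)$. There is no nontrivial solution with $m(1)\in\{(1,0),(0,1)\}$.

## 4 Proofs of the Theorems and Corollaries

We start from the following known result [17, Thm. 10.3.1], also used in [3].

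**Proposition 4.1.** *Let $\bar x$ be a $W^{1,1}$ local minimizer w.r.t. $R\equiv\mathbb R^n$, and assume (G1) and (G2). Let $F$ be $\mathcal L\times\mathcal B$-measurable, with nonempty values and with $\operatorname{Gr}F(t,\cdot)$ closed. Suppose that, for some $k\in L^1$,*

$$F(t,x)\subset F(t,x')+k(t)|x-x'|\bar{\mathbb B}\quad\text{for all }x,x'\in\bar x(t)+\epsilon\bar{\mathbb B},\ \text{a.e.}$$

*Then (i)–(v) hold with $N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))$ in place of $N^<(t)$ and $F(t,\bar x(t))$ in place of $\Omega(t)$.*

Translating the state by $\bar x(t)$ affects neither (G1)–(G6), nor (IP), nor the multipliers. Until the proofs of the corollaries we therefore assume $\bar x\equiv0$. We also ignore the null set of times at which (G4) or (G5) fails.

The multifunction $\partial_x^>h$ has closed graph and convex values contained in $k_h\bar{\mathbb B}$. We shall use the following fact, for $0<\delta\le\epsilon$.

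$(*)$ If $\xi\cdot e\le0$ for all $\xi\in\partial_x^>h(t,x)$ and $|x|<\delta$, then $h^+(t,\cdot)$ is nonincreasing in the direction $e$ on $\delta\bar{\mathbb B}$.

Indeed, $h^+(t,\cdot)$ is Lipschitz and $\nabla_xh^+\cdot e\le0$ almost everywhere on the ball.

**Lemma 4.2.** *Suppose $0\notin M(t)$ for all $t$. There are a smooth $d:[S,T]\to\mathbb R^n$ and $\delta\in(0,\epsilon)$ such that $\xi\cdot d(t)\le-1$ whenever $\xi\in\partial_x^>h(t,x)$ and $|x|<\delta$. Moreover, for all small $s>0$,*

$$x+s\,d(t)+(s/k_h)\bar{\mathbb B}\subset X(t)\quad\text{for all }t\text{ and all }x\in X(t)\cap\tfrac\delta2\bar{\mathbb B}.$$

*Proof.* For each $t_0$, separation gives $d_0$ with $\xi\cdot d_0\le-2$ on $M(t_0)$. By the closed graph property, $\xi\cdot d_0\le-1$ on $\partial_x^>h(t,x)$ for $(t,x)$ near $(t_0,0)$. A partition of unity gives $d$. For the inclusion, apply $(*)$ to each $e\in d(t)+k_h^{-1}\bar{\mathbb B}$. ∎

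The next lemma collects standard convergence facts.

**Lemma 4.3.** *On a compact interval $[S,T]$, suppose $\|p_i\|_{L^\infty}$ and $\|\mu_i\|$ are bounded and $|\dot p_i|\le\kappa\in L^1$. Suppose $m_i(t)\in\partial_x^>h(t,z_i(t))$ $\mu_i$-a.e., where $z_i\to0$ uniformly. Then, along a subsequence:*

- *$p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$;*
- *$\mu_i\to\mu$ and $m_i\mu_i\to m\mu$ weakly$^*$, with $m(t)\in M(t)$ $\mu$-a.e.;*
- *$q_i(t)\to q(t)$ for $t=T$ and for a.e. $t$.*

*Suppose also that, for a.e. $t$, $\dot p_i(t)\in\operatorname{co}\Gamma_i(t)$ with $\Gamma_i(t)\subset\kappa(t)\bar{\mathbb B}$. Let $\Gamma(t)$ be the set of cluster points of sequences $\eta_i\in\Gamma_i(t)$. Then $\dot p(t)\in\operatorname{co}\Gamma(t)$ a.e.*

*Proof.* The first item follows from the Arzelà–Ascoli and Dunford–Pettis theorems. The images of $\mu_i$ under $t\mapsto(t,m_i(t))$ have a weak$^*$ cluster point, which is carried by $\operatorname{Gr}M$. Disintegrate it with respect to $t$, and let $m(t)$ be the barycenter of the fiber measure. This gives the second item. The third follows at $T$ and at every $t$ that is not an atom of $\mu$.

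For $a\in\mathbb Q^n$, weak convergence and Fatou's lemma give

$$a\cdot\dot p(t)\le\limsup_i a\cdot\dot p_i(t)\le\max_{\eta\in\Gamma(t)}a\cdot\eta\quad\text{a.e.}$$

Since $\Gamma(t)$ is compact, the last assertion follows. ∎

### A penalty principle

A *penalty* is an $\mathcal L\times\mathcal B$-measurable function $L(t,x,v)\ge0$, defined for $x\in X(t)$ and $v\in\mathbb R^n$, such that $L(t,0,0)=0$ and

$$|L(t,x,v)-L(t,x',v')|\le\kappa(t)|x-x'|+|v-v'|\quad\text{for some }\kappa\in L^1.$$

We call $v$ *settled* at $(t,x)$ if no $e\ne v$ satisfies $L(t,x,e)\le L(t,x,v)-|e-v|$. We write $\partial^<L(t)$ for the set of limits of subgradients of $L(t,\cdot,\cdot)$ at points $(x_i,v_i)\to(0,0)$ with $x_i\in\operatorname{int}X(t)$.

**Proposition 4.4.** *Assume (G1), (G2) and $0\notin M(t)$ for all $t$. Let $L$ be a penalty. Suppose $\ell(x(S),x(T))\ge\ell(0,0)$ for every arc $x$ near $0$ in $W^{1,1}$ that satisfies the endpoint and state constraints and has $\dot x(t)$ settled at $(t,x(t))$ a.e.*

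*Then there are $(\lambda,p,\mu,m)$ satisfying (iii), (v) and*

$$\mathcal N:=(1+k_\ell)\lambda+2\|p\|_{L^\infty}+k_h\|\mu\|\ge1,$$

*and such that, for a.e. $t$,*

$$|\dot p(t)|\le\kappa(t),\qquad\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in\partial^<L(t)\},\qquad q(t)\cdot v\le L(t,0,v)\ \text{ for all }v .$$

*Proof.* Take $d,\delta$ from Lemma 4.2, and let $\alpha_i\downarrow0$. Define

$$\Phi_i(z)=\max\{\ell(z)-\ell(0,0)+\alpha_i^2,\ d_E(z)\},\qquad J_i(x)=\Phi_i(x(S),x(T))+\int_S^TL(t,x,\dot x)\,dt,$$

$$\mathcal S_i=\{x:\ \|x\|_{W^{1,1}}\le\delta/4,\ \ h(t,x(t)-\alpha_i^2d(t))\le0\text{ for all }t\}.$$

For large $i$, the set $\mathcal S_i$ is complete and contains $\alpha_i^2d$. By Lemma 4.2, each of its elements satisfies

$$x(t)+(\alpha_i^2/k_h)\bar{\mathbb B}\subset X(t)\quad\text{for all }t.\tag{4.1}$$

The functional $J_i$ is continuous and nonnegative on $\mathcal S_i$, and $J_i(\alpha_i^2d)=O(\alpha_i^2)$. Ekeland's principle gives $x_i\in\mathcal S_i$, with $\|x_i\|_{W^{1,1}}=O(\alpha_i)$, that minimizes $J_i+\alpha_i\|\cdot-x_i\|_{W^{1,1}}$ on $\mathcal S_i$. For large $i$ the norm constraint is inactive. Put $z_i=(x_i(S),x_i(T))$.

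Introduce an extra state $y$ with

$$y(S)=0,\qquad \dot y\ge L(t,x,\dot x)+\alpha_i|\dot x-\dot x_i(t)|,$$

and replace the integral terms of the cost by $y(T)$. By (4.1), this differential inclusion is defined and $\kappa(t)$-Lipschitz on a full tube about $x_i$. Extend it by projecting $x$ onto that tube, and apply Proposition 4.1.

The costate of $y$ is the constant $-\lambda_0$, where $\lambda_0$ is the cost multiplier. We obtain $(\lambda_0,p_i,\mu_i)\neq0$ and $m_i(t)\in\partial_x^>h(t,x_i(t)-\alpha_i^2d(t))$ such that

$$\dot p_i\in\operatorname{co}\{\eta:(\eta,q_i)\in\lambda_0(\partial L(t,x_i,\dot x_i)+\{0\}\times\alpha_i\bar{\mathbb B})\}\quad\text{a.e.},\tag{4.2}$$

$$(p_i(S),-q_i(T))\in\lambda_0(\partial\Phi_i(z_i)+\alpha_i\bar{\mathbb B}\times\{0\}),\tag{4.3}$$

$$q_i\cdot(v-\dot x_i)\le\lambda_0\big(L(t,x_i,v)-L(t,x_i,\dot x_i)+\alpha_i|v-\dot x_i|\big)\quad\text{for all }v,\text{ a.e.}\tag{4.4}$$

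Thus $|\dot p_i|\le\lambda_0\kappa$ and $|q_i|\le2\lambda_0$ a.e. Also $|p_i(S)|+|q_i(T)|\le C\lambda_0$, with $C$ independent of $i$. Lemma 4.2 and integration by parts give

$$\|\mu_i\|\le-\int d\cdot m_i\,d\mu_i=\int_S^T\dot d\cdot(q_i-p_i)\,dt-d(T)\cdot(q_i(T)-p_i(T))\le C'\lambda_0 .$$

Hence $\lambda_0>0$. We scale so that $\lambda_0=1$. The multipliers are then bounded uniformly in $i$.

By the max rule, the left side of (4.3) is within $\alpha_i$ of $\lambda_i\xi_i+(1-\lambda_i)\zeta_i$, where $\lambda_i\in[0,1]$, $\xi_i\in\partial\ell(z_i)$ and $\zeta_i\in\partial d_E(z_i)$. Here $\lambda_i=1$ unless $d_E(z_i)=\Phi_i(z_i)$. The vector $\zeta_i$ is normal to $E$ at a point nearest to $z_i$, and $|\zeta_i|=1$ if $z_i\notin E$. Let $\mathcal N_i$ be the value of $\mathcal N$ for $(\lambda_i,p_i,\mu_i)$.

*Case 1: $\Phi_i(z_i)>0$.* Then $\lambda_i=1$ or $|\zeta_i|=1$. So $|p_i(S)|+|q_i(T)|\ge1-(1+k_\ell)\lambda_i-\alpha_i$, and $\mathcal N_i\ge1-\alpha_i$.

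*Case 2: $\Phi_i(z_i)=0$.* Then $x_i$ satisfies the endpoint and state constraints and has lower cost than $0$. For large $i$, the times at which $\dot x_i(t)$ is not settled therefore do not form a null set. Choose such a time at which (4.4) holds, and take for $v$ a point $e$ witnessing this. We get $|q_i(t)|\ge1-\alpha_i$, and again $\mathcal N_i\ge1-\alpha_i$.

Pass to a subsequence along which $\dot x_i\to0$ a.e. and $\lambda_i,\xi_i,\zeta_i$ converge, and apply Lemma 4.3. Since $x_i(t)\in\operatorname{int}X(t)$, the limits of (4.2)–(4.4) are the asserted conditions. ∎

### Construction of penalties

Let $(w_j,N_j)_{j\ge1}$ enumerate $\mathbb Q^n\times\{1,2,\dots\}$. Put

$$A_0(t)=4(1+r/\rho),\qquad D(t)=\epsilon k+(1+A_0)r,\qquad A_j=3+N_j(|w_j|+N_j).$$

Let $T_j$ be the set of $t$ such that $D(t)\le N_j$ and the following holds: whenever $x\in X(t)$, $e\in F(t,x)$ and $|x|+|e-w_j|<2/N_j$, we have

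$$e\in R(t,x)\quad\text{and}\quad d_{F(t,x')}(e)\le N_j|x-x'|\ \text{ for all }x'\in X(t).$$

The set of $t$ at which this property fails is the projection of an $\mathcal L\times\mathcal B$-measurable set. So $T_j$ is Lebesgue measurable. We claim that

$$\text{each }v\in\Omega(t)\text{ admits }j,\text{ with }N_j\text{ arbitrarily large, such that }t\in T_j\text{ and }|v-w_j|<1/N_j.\tag{4.5}$$

Take $a,a'$ from the definition of $\Omega(t)$, and let $e\in F(t,x)$ with $|x|+|e-v|<a/2$. If $|x'|<a$, then $d_{F(t,x')}(e)\le a'|x-x'|$. If $|x'|\ge a$, then, since $F(t,x')$ meets $D(t)\bar{\mathbb B}$,

$$d_{F(t,x')}(e)\le2a^{-1}(|v|+a+D(t))\,|x-x'|.$$

So any sufficiently large $N_j$, with $w_j$ within $1/N_j$ of $v$, satisfies (4.5).

Define

$$\psi_0=A_0\big(|e-g(t,x)|-r-\rho/2\big)^+,\qquad\psi_*=A_0|e-g(t,x)|,\qquad\psi_j=A_j\big(|x|+|e-w_j|-1/N_j\big)^+ .$$

For $\psi\in\{\psi_0,\psi_*\}$ and a finite set $\mathcal J$ of positive integers, let

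$$L[\psi,\mathcal J](t,x,v):=\min\big\{|v-e|+\varphi(t,x,e):\ e\in F(t,x),\ \varphi\in\{\psi\}\cup\{\psi_j:j\in\mathcal J,\ t\in T_j\}\big\}.$$

**Lemma 4.5.** *$L=L[\psi,\mathcal J]$ is a penalty, with*

$$\kappa=(1+2A_0)k+\max_{j\in\mathcal J}\big(N_j+A_j(1+N_j)\big).$$

*Every $v$ settled at $(t,x)$ lies in $F(t,x)\cap R(t,x)$. If $\psi=\psi_*$, such a $v$ also satisfies either $|v|\le5k(t)|x|$ or $|v-w_j|<2/N_j$ for some $j\in\mathcal J$.*

*Proof.* Measurability follows from a Castaing representation of $F$. Clearly $L(t,0,0)=0$, and $L$ is 1-Lipschitz in $v$.

Fix $(t,x,v)$ and a minimizing pair $(e,\varphi)$. Let $e_1$ be a point of $F(t,x)$ nearest to $g=g(t,x)$, and put $z_1=|e_1-g|$. By (G5), and by (G4) applied at $(0,0)$, we have $z_1\le\min\{r,2k|x|\}$. Comparison with $(e_1,\psi)$ gives

$$\varphi(t,x,e)\le|e-e_1|+\psi(t,x,e_1).\tag{4.6}$$

There are three possibilities.

*A. $\varphi=\psi_0$.* With $z=|e-g|$, (4.6) gives $A_0(z-r-\rho/2)^+\le z+r$. If $z\ge r+\rho$, then $z+r\le(2+4r/\rho)(z-r-\rho/2)$, which is a contradiction. So $e\in Q(t,x)$.

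*B. $\varphi=\psi_*$.* With the same $z$, (4.6) gives $z\le z_1+2z_1/(A_0-1)$. Hence $z<r+\rho$, so $e\in Q(t,x)$. Also $z\le\frac53z_1$, so $|e|\le5k|x|$.

*C. $\varphi=\psi_j$.* Put $z=|x|+|e-w_j|$. Since $|e_1|+\psi(t,x,e_1)\le D\le N_j$, (4.6) gives $A_j(z-1/N_j)^+\le z+|w_j|+N_j$. If $z\ge2/N_j$, the left side is at least $A_jz/2\ge\frac32z+|w_j|+N_j$, which is impossible. So $z<2/N_j$.

In every case $e\in R(t,x)$. Moreover, for $x'\in X(t)$ there is $e'\in F(t,x')$ with $|e-e'|\le k|x-x'|$ in cases A and B, and with $|e-e'|\le N_j|x-x'|$ in case C. Using $(e',\varphi)$ as a competitor gives $L(t,x',v)\le L(t,x,v)+\kappa|x-x'|$.

Finally, $L(t,x,e)\le\varphi(t,x,e)=L(t,x,v)-|v-e|$. So a settled $v$ equals $e$, and the remaining assertions follow. ∎

### Proof of Theorem 2.1

If $0\in M(t_0)$ for some $t_0$, take $\lambda=0$, $p=0$, $m=0$ and a unit mass at $t_0$. Assume from now on that this is not the case.

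We first note that

$$|\eta|\le k(t)|\beta|\quad\text{for all }(\eta,\beta)\in N^<(t).\tag{4.7}$$

It suffices to check this for a Fréchet normal at a point $(x,e)$ near $(0,0)$ with $x\in\operatorname{int}X(t)$. For small $s>0$, (G4) gives $e_s\in F(t,x+s\eta)$ with $|e_s-e|\le ks|\eta|$. The definition of a Fréchet normal then yields $|\eta|^2\le k|\eta||\beta|$.

Let $L_l=L[\psi_0,\{1,\dots,l\}]$. We claim that

$$\partial^<L_l(t)\subset N^<(t).\tag{4.8}$$

Let $x\in X(t)$, and let $e$ be a point of $F(t,x)$ nearest to $v$. Then $|e|\le2|v|+k|x|$. For $(x,v)$ near $(0,0)$ we thus have $\psi_0(t,x,e)=0$, and $L_l(t,x,v)=d_{F(t,x)}(v)$. Also,

$$d_{F(t,x')}(v+e'-e)\le|v-e|=d_{F(t,x)}(v)\quad\text{for all }(x',e')\in\operatorname{Gr}F(t,\cdot).$$

So if $x\in\operatorname{int}X(t)$, every Fréchet subgradient of $L_l(t,\cdot,\cdot)$ at $(x,v)$ is a Fréchet normal to the graph at $(x,e)$. Taking limits proves (4.8).

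By Lemma 4.5 and the minimality of $\bar x$, Proposition 4.4 applies to $L_l$. The resulting multipliers satisfy (ii), (iii) and (v). For a.e. $t$ they also satisfy

$$q(t)\cdot v\le0\quad\text{whenever }j\le l,\ t\in T_j,\ v\in F(t,0),\ |v-w_j|<1/N_j,\tag{4.9}$$

because $L_l(t,0,v)=0$ for such $v$.

Divide the multipliers by $\mathcal N$. Then $|q|\le1$, and (4.7) gives $|\dot p|\le k$, independently of $l$. Let $l\to\infty$, using Lemma 4.3. Conditions (ii), (iii), (v) and $\mathcal N=1$ persist, and (4.9) now holds for all $j$. By (4.5) this gives (iv). A final scaling gives (i). ∎

### Proof of Theorem 2.3

Take $S=0$. By *multipliers on $[s,\tau]$* we mean an absolutely continuous $p$, a finite measure $\mu$, a function $m$ and

$$q(t)=q(\tau)-\int_t^\tau\dot p-\int_{(t,\tau]}m\,d\mu$$

that satisfy (ii), (iv) and (v) on that interval.

**Lemma 4.6.** *Suppose (IP) holds on $[s,\tau]$, and*

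$$\gamma:=\int_s^\tau k\le\min\Big\{\frac12,\ \frac{c}{16bk_h}\Big\}.\tag{4.10}$$

*Then any multipliers on $[s,\tau]$ satisfy*

$$\sup_{[t,\tau]}|q|\le2\big(|q(\tau)|+k_h\mu((t,\tau])\big)\quad(s\le t\le\tau),\qquad\int_s^\tau\mu((t,\tau])\,dt\le\frac{4b}{c}(\tau-s)|q(\tau)|.$$

*In particular, $q(\tau)=0$ implies $q\equiv0$ on $[s,\tau]$.*

*Proof.* By (4.7), $|\dot p|\le k|q|$. Since $\gamma\le\frac12$, this gives the first estimate.

Put $u(t)=\mu((t,\tau])$. Fubini's theorem and (2.1) give

$$\int_s^\tau v(t)\cdot\int_{(t,\tau]}m\,d\mu\,dt=\int_{(s,\tau]}m(t')\cdot\int_s^{t'}v(t)\,dt\,d\mu(t')\le-c\int_s^\tau u .$$

By (iv), $q\cdot v\le0$ a.e. Therefore

$$0\ge\int_s^\tau q\cdot v\ge c\int_s^\tau u-b(\tau-s)|q(\tau)|-2\gamma b\int_s^\tau\big(|q(\tau)|+k_hu\big).$$

The second estimate now follows from (4.10). ∎

Reduce $\sigma$ so that $\sigma<T$ and (4.10) holds on $[0,\sigma]$.

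**Lemma 4.7.** *For every $\sigma'\in(0,\sigma)$ there are $s\in(0,\sigma')$, $\lambda\ge0$ and multipliers on $[s,T]$ that satisfy (iii)′, such that $\lambda>0$ or $q\not\equiv0$ on $[s,T]$.*

*Proof.* For any $a\in(0,\sigma')$, an arc on $[a,T]$ with $x(a)=0$ can be extended by zero to $[0,a]$. So $0$ is a local minimizer w.r.t. $R$ for the problem on $[a,T]$ with initial state $0$.

*Case 1: $M(s)=\emptyset$ for some $s\in(0,\sigma')$.* Apply Theorem 2.1 on $[s,T]$. Then $\mu(\{s\})=0$, so $p(s)=q(s)$. If $\lambda=0$ and $q\equiv0$, then (4.7) gives $p\equiv0$, and hence $m\mu=0$. Since $m\ne0$ $\mu$-a.e., we get $\mu=0$. This contradicts (i).

*Case 2: $M(t)\ne\emptyset$ throughout $(0,\sigma')$.* Then $v(t)\in\Omega(t)$ a.e. on this interval. By (4.5) there is $j$, with $N_j\ge10k_h/c$, such that

$$Z=\{t\in(0,\sigma')\cap T_j:\ |v(t)-w_j|<1/N_j\}$$

has positive measure. Choose $a\in Z$ that is a density point of $Z$ and a Lebesgue point of $v$.

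Differentiating (2.1) at $\tau=a$ gives $m\cdot v(a)\le-c$ for all $m\in M(a)$. Hence $m\cdot e\le-c/2$ for all such $m$ and all $e\in W:=w_j+(4/N_j)\bar{\mathbb B}$. In particular $0\notin W$, so $K=\bigcup_{\alpha\ge0}\alpha W$ is a closed convex cone. By the closed graph property, there is $\delta_1\in(0,\epsilon)$ such that

$$\xi\cdot e\le-c/4\quad\text{for }e\in W,\ \xi\in\partial_x^>h(t,x),\ |t-a|\le\delta_1,\ |x|\le\delta_1.\tag{4.11}$$

By $(*)$, $K\cap\delta_1\bar{\mathbb B}\subset X(t)$ for $|t-a|\le\delta_1$.

Let $\pi$ be the nearest-point projection onto $K$. Let $L_*=L[\psi_*,\{j\}]$, and let $\kappa_*\ge5k$ be its Lipschitz modulus from Lemma 4.5. Choose $s\in(a,\min\{a+\delta_1,\sigma'\})$ so close to $a$ that $\beta:=\int_a^s\kappa_*$ satisfies

$$\beta\le\tfrac14,\qquad\beta(|w_j|+2)<\min\{1/N_j,\ c/(24k_h)\}.$$

On $[a,T]$ consider the following data, with tube radius $\delta_1$ and endpoint set $\{0\}\times E_1$:

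$$\tilde h=\begin{cases}-1,&t<s,\\ \max\{h,-1\},&t\ge s,\end{cases}\qquad\tilde L_l(t,x,e)=\begin{cases}L_*(t,\pi x,e),&t<s,\\ L_l(t,x,e),&t\ge s.\end{cases}$$

Then $\tilde h$ satisfies (G2), $\partial_x^>\tilde h(t,0)\subset M(t)$, and $\tilde L_l$ is a penalty.

We verify the minimality hypothesis of Proposition 4.4. Let $x$ be an arc near $0$ that satisfies these constraints and has settled velocities. By Lemma 4.5, for a.e. $t\in[a,s]$ we have $\dot x\in F(t,\pi x)\cap R(t,\pi x)$, and

$$|\dot x-w_j|<2/N_j\quad\text{or}\quad|\dot x|\le\kappa_*|x| .$$

Let $\alpha(t)$ be the measure of the set of times in $[a,t]$ at which the first alternative holds. Then $\max_{[a,t]}|x|\le2(|w_j|+2)\alpha(t)$. Consequently

$$|x(t)-\alpha(t)w_j|\le\big(2/N_j+2\beta(|w_j|+2)\big)\alpha(t)\le4\alpha(t)/N_j .$$

Thus $x(t)\in K$ on $[a,s]$, and there $\pi x=x$ and $h(t,x)\le0$. So $x$, extended by zero, is a feasible $F$-trajectory with velocities in $R$. Its cost is at least that of $0$, as required.

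Apply Proposition 4.4, divide by $\mathcal N\ge1$, and let $l\to\infty$ as in the proof of Theorem 2.1. We obtain $(\lambda,p,\mu,m)$ on $[a,T]$ with $\mathcal N=1$. They are multipliers on $[s,T]$ and satisfy (iii)′. In addition,

$$\mu([a,s))=0,\qquad|\dot p|\le\kappa_*\ \text{ a.e. on }[a,s],\qquad p\cdot v\le0\ \text{ a.e. on }Z\cap[a,s].$$

The last inequality holds because $L_*(t,0,v(t))=0$ a.e. on $Z$.

Suppose that $\lambda=0$ and $q\equiv0$ on $[s,T]$. Then $p$ is constant there and $\mu((s,T])=0$. Also $p(s)=-\mu_0m(s)$, where $\mu_0=\mu(\{s\})$. Hence $1=\mathcal N\le3k_h\mu_0+2\beta$, so $\mu_0\ge1/(6k_h)$. By (4.11), for a.e. $t\in Z\cap[a,s]$,

$$0\ge p(t)\cdot v(t)\ge\mu_0c/4-\beta(|w_j|+1)>0 .$$

This set has positive measure, so we have a contradiction. ∎

We now complete the proof of the theorem. Take multipliers from Lemma 4.7 on intervals $[s_i,T]$ with $s_i\downarrow0$. By the last assertion of Lemma 4.6, we can scale them so that

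$$\lambda_i+\sup_{[\sigma,T]}|q_i|+\mu_i((\sigma,T])=1.\tag{4.12}$$

Add a constant to $p_i$ so that $q_i(t)=p_i(t)-\int_{(t,T]}m_i\,d\mu_i$.

Lemma 4.6 gives $(t-s_i)\,\mu_i((t,\sigma])\le4b\sigma/c$ for $s_i<t\le\sigma$. Hence, on each compact subinterval of $(0,T]$, the sequences $\mu_i$, $q_i$ and $p_i$ are eventually bounded, and $|\dot p_i|\le Ck$.

Extract a subsequence along which $\mu_i$ converges vaguely on $(0,T]$. Apply Lemma 4.3 on intervals $[t,T]$, for a sequence of times $t\downarrow0$ that are not atoms of the limit, and take a diagonal subsequence. This yields $(\lambda,p,\mu,m)$ on $(0,T]$ satisfying (ii), (iii)′, (iv) and (v).

If $\lambda=0$ and $q\equiv0$, then $p\equiv0$ and $\mu=0$. The left side of (4.12) would then tend to zero. So $(\lambda,q)\ne0$.

To prove (vi), put

$$U(t)=|q(\sigma)|+\mu((t,\sigma]),\qquad I(t)=\int_0^tU\qquad(0<t\le\sigma).$$

Then $U$ is nonincreasing and $|q|\le2k_hU$. Apply Lemma 4.6 on $[s,\tau]$ and let $s\downarrow0$. This gives

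$$I(\tau)=\tau U(\tau)+\int_0^\tau\mu((t,\tau])\,dt\le\Lambda\,\tau U(\tau),\qquad\Lambda:=1+8bk_h/c .$$

So $I$ is finite and $t^{-1/\Lambda}I(t)$ is nondecreasing. It follows that

$$tU(t)\le I(t)\le I(\sigma)(t/\sigma)^{1/\Lambda}.\tag{4.13}$$

This is (vi), with $\theta=1-1/\Lambda$. In particular $q$ is integrable. It is also right continuous, so a scaling gives (i)′.

Under the additional hypotheses of the theorem, suppose $\lambda=0$. Then $q(T)=0$. Let $\tau=\inf\{t>0:q\equiv0\text{ on }[t,T]\}$. If $\tau>0$, then $q(\tau)=0$, and Lemma 4.6 on a short interval $[s,\tau]$ contradicts the definition of $\tau$. So $q\equiv0$, contrary to (i)′. ∎

### Proof of Corollary 2.2

We return to the original coordinates. Put $h_\vartheta(t,x)=h(t,x)-\vartheta h(t,\bar x(t))$. Then $h_\vartheta\ge h$ and $h_\vartheta(t,\bar x(t))=(1-\vartheta)h(t,\bar x(t))$. So $\bar x$ remains a local minimizer w.r.t. $R$ when $h_\vartheta$ replaces $h$, and its contact times are unchanged. Also $\partial_x^>h_\vartheta(t,\bar x(t))\subset\{\nabla_xh(t,\bar x(t))\}$. Now apply Theorem 2.1. ∎

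### Proof of Corollary 2.4

Take $S=0$, and choose $b$ with $|v|+|\dot{\bar x}|\le b$ a.e. near $0$. If $\sigma$ is small, then for $0\le s\le\tau\le\sigma$, $m\in M(\tau)$ and a.e. $t\in[0,\sigma]$,

$$m\cdot v(t)\le-2c,\qquad m\cdot(\bar x(\tau)-\bar x(s))\ge-\tfrac c8(\tau-s).\tag{4.14}$$

The first inequality follows from (2.2) and the closed graph property. For the second, note that the subsmoothness inequality extends from gradients to elements of $\partial^>h$. We apply it with $h(\bar x(s))\le0=h(\bar x(\tau))$.

Thus (IP) holds on $[0,\sigma]$, and Theorem 2.3 applies. We may assume (4.10) on $[0,\sigma]$. We keep the notation $U$ and $I$, and let $C$ denote constants independent of time and of $\omega$.

By (4.10), $b\int_t^\sigma|\dot p|\le\frac c8U(t)$. So (iv) and (4.14) give

$$q\cdot\dot{\bar x}\ge q\cdot v\ge\tfrac{7c}8U-C\quad\text{a.e. on }(0,\sigma).$$

Put $y=\bar x-x_0$. By (4.13), $q(t)\cdot y(t)\to0$ as $t\downarrow0$. Integration by parts gives

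$$q(s)\cdot y(s)=\int_0^sq\cdot\dot{\bar x}\,dt+\int_0^s\dot p\cdot y\,dt+\int_{(0,s]}m\cdot y\,d\mu .$$

Each of the last two integrals is at least $-\frac c8I(s)$. For the first of them, use $|\dot p\cdot y|\le2bk_hk(t)\,tU(t)$ and $tU(t)\le I(s)$. For the second, use (4.14) and $\int_{(0,s]}t\,d\mu\le I(s)$.

Set $z(t)=y(t)/t$. Since $I(s)\ge sU(s)$, we obtain

$$q(s)\cdot z(s)\ge\tfrac{5c}8U(s)-C.\tag{4.15}$$

On the other hand, $|z|\le b$ and $\dot z=(\dot{\bar x}-z)/t$. Condition (iv) gives $q\cdot(z-\dot{\bar x})\le|q|\,\omega$. A second integration by parts yields

$$\begin{aligned}q(s)\cdot z(s)&=q(\sigma)\cdot z(\sigma)+\int_s^\sigma\frac{q\cdot(z-\dot{\bar x})}{t}\,dt-\int_s^\sigma\dot p\cdot z\,dt-\int_{(s,\sigma]}m\cdot z\,d\mu\\&\le C+2k_h\int_s^\sigma\frac{\omega(t)}tU(t)\,dt+\tfrac c4U(s).\end{aligned}$$

Combining this with (4.15), we get

$$U(s)\le C+\frac{16k_h}{3c}\int_s^\sigma\frac{\omega(t)}tU(t)\,dt .$$

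Gronwall's inequality now gives (2.3).

Finally, assume (2.4), and let $\bar V(t)=t^{-1}\int_0^tV$. The vector $z(t)$ is the mean of the velocities $\dot{\bar x}(s)\in\Omega(s)$ over $[0,t]$. By Jensen's inequality we may take $\omega=\omega_0+V-\bar V$. The function $(V-\bar V)/t$ is the derivative of the bounded nondecreasing function $\bar V$, so $\omega(t)/t$ is integrable.

Hence $\mu$ is finite, $q$ is bounded, and $p$ extends to an absolutely continuous function on $[0,T]$. Set $\mu(\{0\})=0$, subtract $\int_{(0,T]}m\,d\mu$ from $p$, and rescale. Since the initial state is fixed, (iii)′ implies (iii). We have obtained multipliers as in Theorem 2.1 with $(\lambda,q)\ne0$. ∎

## References

[1] A. V. Arutyunov and S. M. Aseev, *Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints*, SIAM J. Control Optim. 35, 1997, pp. 930–952.

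[2] J. Becerril and K. Cortez, *Nondegeneracy conditions for control problems with nonregular mixed constraints*, arXiv:2608.13834, 2026.

[3] P. Bettiol, A. Boccia and R. B. Vinter, *Stratified necessary conditions for differential inclusions with state constraints*, SIAM J. Control Optim. 51, 2013, pp. 3903–3917.

[4] P. Bettiol, A. Bressan and R. B. Vinter, *On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples*, SIAM J. Control Optim. 48, 2010, pp. 4664–4679.

[5] P. Bettiol and N. Khalil, *Non-degenerate forms of the generalized Euler–Lagrange condition for state-constrained optimal control problems*, in Variational Methods in Imaging and Geometric Control, De Gruyter, 2017.

[6] P. Bettiol and R. B. Vinter, *Principles of Dynamic Optimization*, Springer, 2024.

[7] P. Bettiol and R. B. Vinter, *Non-degenerate necessary conditions for non-convex differential inclusions*, J. Math. Anal. Appl., 2025.

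[8] F. H. Clarke, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc. 173, no. 816, 2005.

[9] F. H. Clarke, *A general theorem on necessary conditions in optimal control*, Discrete Contin. Dyn. Syst. 29, 2011, pp. 485–503.

[10] M. M. A. Ferreira, F. A. C. C. Fontes and R. B. Vinter, *Nondegenerate necessary conditions for nonconvex optimal control problems with state constraints*, J. Math. Anal. Appl. 233, 1999, pp. 116–129.

[11] A. D. Ioffe, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl. 182, 2019, pp. 285–309.

[12] A. D. Ioffe, *Maximum principles for optimal control problems with differential inclusions*, SIAM J. Control Optim. 62, 2024.

[13] S. O. Lopes, F. A. C. C. Fontes and M. d. R. de Pinho, *An integral-type constraint qualification to guarantee nondegeneracy of the maximum principle for optimal control problems with state constraints*, Systems Control Lett. 62, 2013, pp. 686–692.

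[14] M. Palladino and R. B. Vinter, *Regularity of the Hamiltonian along optimal trajectories*, SIAM J. Control Optim. 53, 2015; arXiv:1912.11863.

[15] F. Rampazzo and R. B. Vinter, *Degenerate optimal control problems with state constraints*, SIAM J. Control Optim. 39, 2000, pp. 989–1007.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[17] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
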